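# $O(\sqrt{\log n}\,\log^{3/2} d)$ Approximation Algorithms for Min UnCut over the Orthogonal, Rotation, and Unitary Groups

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the noncommutative version of MIN UNCUT, also known as least unsquared deviation synchronization or $\ell_1$ rotation averaging. The variables $X_1,\dots,X_n$ range over a compact matrix group, and a constraint $X_i=RX_j$ costs the Frobenius norm of $X_i-RX_j$. For the groups $\mathrm O(d)$, $\mathrm{SO}(d)$ and $\mathrm U(d)$ we obtain a randomized $O(\sqrt{\log n}\,\log^{3/2}d)$-approximation, in time polynomial in the size of the graph and in $d$. For every fixed compact matrix group we obtain an $O(\sqrt{\log n})$-approximation, given a routine that maximizes linear functions over the group.

We also prove that the exponent $1/2$ is optimal for our SDP relaxation. For every $\varepsilon>0$, its integrality gap is at least $(\log n)^{1/2-\varepsilon}$ on a family of instances with $d\le\log_2 n$.

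## Keywords

Min UnCut, Group Synchronization, Rotation Averaging, Semidefinite Programming, Steiner Point

## 1. INTRODUCTION

In this paper we extend the $O(\sqrt{\log n})$-approximation for MIN UNCUT, due to Agarwal, Charikar, Makarychev and Makarychev [2], from the group $\{\pm1\}$ to continuous and noncommutative groups. For the classical groups, the loss is only polylogarithmic in the dimension.

For a matrix $A$ with $d$ rows, let $\|A\|=(\operatorname{tr}(AA^*)/d)^{1/2}$ be its normalized Frobenius norm.

DEFINITION 1 (MIN UNCUT($G$)). *Let $G$ be a compact group of orthogonal or unitary $d\times d$ matrices. We are given a multigraph on $\{1,\dots,n\}$ in which every edge $e=(i,j)$ has a weight $w_e\ge0$ and a matrix $R_e\in G$. The goal is to choose $X_1,\dots,X_n\in G$ so as to minimize*
$$\sum_{e=(i,j)}w_e\,\|X_i-R_eX_j\|.$$

If $G=\mathrm O(1)$, a satisfied constraint costs $0$ and a violated one costs $2$, so this is MIN UNCUT. The case $G=\mathrm{SO}(2)$ is a robust form of angular synchronization [22], and $G=\mathrm{SO}(3)$ is the $\ell_1$ rotation averaging problem of computer vision [12]. Wang and Singer [23] studied the problem for $\mathrm{SO}(d)$ under the name *least unsquared deviation*.

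For finite $G$ the problem is closely related to Unique Games, and the algorithm of Chlamtáč, Makarychev and Makarychev [10] gives an $O(\sqrt{\log n})$-approximation for every fixed finite group. Replacing a continuous group by a finite net does not preserve small costs, and a net of $\mathrm O(d)$ has $2^{\Omega(d^2)}$ points. For continuous groups there are recovery theorems under assumptions on the corrupted edges [15, 16, 23], and a Cheeger inequality for the squared loss [6].

The best worst-case ratio for the continuous problem that we know how to obtain from earlier work is $O(\log n\log\log n)$. One satisfies all edges of a random spanning tree of low expected congestion [1, 3, 20], and charges every other edge to its fundamental cycle. Our bound is asymptotically smaller for all $d\le\exp((\log n)^{1/3})$. On the negative side, a recent preprint shows that MIN UNCUT is NP-hard to approximate within any constant factor [18]. By Remark 2.1 below, this carries over to $\mathrm O(d)$ for every $d$.

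In Sections 2 and 3, we state the algorithmic results, give the SDP relaxation and outline the rounding.

In Section 4, we prove our main geometric result, the *correction theorem*. It replaces an SDP solution by a correlated solution whose Euclidean edge lengths are at most $O(\sqrt{\log n}\log d)$ times the SDP edge costs. It plays the role that the separation theorem of Arora, Rao and Vazirani [4] plays in [2]. Its proof does not use that theorem, so for $d=1$ it also gives a new and short analysis for MIN UNCUT.

In Section 5, we prove the integrality gap. A gap of $\Omega(\sqrt{\log n}/(\log\log n)^3)$ was recently obtained for Uniform Sparsest Cut [19]. Our construction is independent of that result, and relies on the dimension being large.

Several ingredients are borrowed. The map in the correction theorem is a Gaussian Steiner point of a convex function, as in Sellke's algorithm for chasing convex bodies [21]. We bound its Lipschitz constant as in the Gaussian proof of the Johnson–Lindenstrauss extension theorem [13, 17]. Gaussian projection followed by orthogonalization was used for maximization problems by Bandeira, Kennedy and Singer [5]. Quotients of the hypercube by codes were used for lower bounds by Khot and Naor [14]. The new step is a construction with sequences of centers, which keeps all $d$ directions nondegenerate at once. The embedding theorems for negative type metrics [8, 9] do not provide this: they separate pairs of points, whereas we need a lower bound on the least singular value of a matrix.

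Finally, we note what we do not prove. For $d=1$ we match the ratio of [2] and do not improve it. We do not know whether any dependence on $d$ is necessary. Section 5 bounds the power of our relaxation, and is not a hardness result.

Throughout, $\log d$ stands for $\log(2d)$ in asymptotic bounds. We use the customary model with real arithmetic and Gaussian samples, in which semidefinite programs are solved exactly in polynomial time.

## 2. APPROXIMATING MIN UNCUT OVER THE CLASSICAL GROUPS

Our main result is the following.

THEOREM 2.1. *Let $G$ be $\mathrm O(d)$, $\mathrm{SO}(d)$ or $\mathrm U(d)$. There is a randomized algorithm for* MIN UNCUT($G$) *that runs in time polynomial in the size of the graph and in $d$, and whose expected cost is $O(\sqrt{\log n}\,\log^{3/2}d)$ times the optimum.*

REMARK 2.1. *For every $d$,* MIN UNCUT *reduces to* MIN UNCUT($\mathrm O(d)$) *with no loss in the ratio. Encode equality by $R_e=I$ and inequality by $R_e=\operatorname{diag}(-1,1,\dots,1)$. If two orthogonal matrices $A,B$ have different determinants, then $A^TB$ has the eigenvalue $-1$, and so $\|A-B\|\ge2/\sqrt d$. Hence the cost of $X$ is at least $2/\sqrt d$ times the weight of the constraints violated by the signs $\det X_i$. Equality holds for the assignments $X_i=\operatorname{diag}(\pm1,1,\dots,1)$.*

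Let $\mathbb F=\mathbb C$ for the unitary group, and $\mathbb F=\mathbb R$ otherwise.

DEFINITION 2. *A* frame *is a matrix $V\in\mathbb F^{d\times N}$ with $VV^*=I$. A* representation *of the instance is a list of frames $V_1,\dots,V_n$. It defines the seminorm*
$$\rho(A)=\max_{1\le k\le n}\|AV_k^*\|,\qquad A\in\mathbb F^{d\times N}.$$

We use the following relaxation:
$$
\begin{aligned}
\min\quad&\sum_{e=(i,j)}w_e\,\rho(V_i-R_eV_j)\\
\text{s.t.}\quad&V_iV_i^*=I&&\forall i.
\end{aligned}\tag{1}
$$
Consider the block Gram matrix $K_{ik}=V_iV_k^*$. The constraints say that $K\succeq0$ and $K_{ii}=I$, and the cost of an edge is the convex function $\max_k\|K_{ik}-R_eK_{jk}\|$. Thus (1) is an SDP of polynomial size, and we may take $N=nd$. It is a relaxation, because the choice $V_i=X_i$ gives $\rho(A)=\|A\|$. We denote its value by $SDP$.

Keeping only $k=j$ in the maximum gives the relaxation of [23]. If $d=1$ and the real vectors $\pm V_i$ satisfy the $\ell_2^2$ triangle inequalities, then $\rho(V_i\pm V_j)=\frac12|V_i\pm V_j|^2$. So for MIN UNCUT our relaxation is no stronger than that of [2].

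We now describe the idea of the algorithm. A frame can be rounded by multiplying it by a Gaussian matrix and orthogonalizing the product. The expected cost of an edge is then controlled by its Euclidean length $\|V_i-R_eV_j\|$. This length may be as large as the square root of the SDP cost of the edge. We therefore correct the frames first, by solving a second convex program:
$$
\begin{aligned}
\min\quad&\sum_{e=(i,j)}w_e\,\|W_i-R_eW_j\|\\
\text{s.t.}\quad&\operatorname{Herm}(W_iV_i^*)\succeq I&&\forall i.
\end{aligned}\tag{2}
$$
Here the $V_i$ are fixed, the unknowns are $W_i\in\mathbb F^{d\times N}$, and $\operatorname{Herm}(A)=(A+A^*)/2$. The constraint ensures that $W_i$ can be normalized to a frame without stretching any edge.

It remains to bound the value of (2). Choose a *center* $k$, and project every frame on the row space of $V_k$. Now every edge is no longer than its SDP cost. However, the projection of $V_i$ is useful only if $V_i$ is close to $V_k$. Even then, it may lose a small fraction of the $d$ directions completely.

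We recover the lost directions with a second center, closer to $V_i$, and continue in this way for $O(\log d)$ steps. Different vertices need different sequences of centers. We let a random linear score choose the sequence, and average the result over the score. The average varies slowly from vertex to vertex.

The details are in Section 4.

## 3. APPROXIMATING MIN UNCUT OVER OTHER COMPACT GROUPS

Programs (1) and (2) use only the fact that the matrices $R_e$ are isometries. The group enters in the last step alone.

DEFINITION 3. *Let $G$ be a closed subgroup of $\mathrm O(d)$. A* linear optimization oracle *for $G$ takes $Z\in\mathbb R^{d\times d}$ and returns a matrix $\Pi(Z)\in G$ that maximizes $\operatorname{tr}(X^TZ)$ over $X\in G$.*

THEOREM 3.1. *Let $G$ be a closed subgroup of $\mathrm O(d)$ with a linear optimization oracle. There is a randomized polynomial-time algorithm for* MIN UNCUT($G$) *that makes $n$ oracle calls, and whose expected cost is $O(d^2\log d\,\sqrt{\log n})$ times the optimum.*

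Every compact Lie group is isomorphic to a closed subgroup of some $\mathrm O(d)$. If the group is fixed and connected, any Riemannian distance on it is within constant factors of the Frobenius distance. So, given the oracle, the ratio $O(\sqrt{\log n})$ also holds for geodesic costs on such a group.

## 4. TECHNICAL DETAILS

In this section we define sequences of centers and prove the correction theorem. We then analyze the rounding step and put the algorithm together.

### 4.1 Definitions

We regard $\mathbb F^{d\times N}$ as a real Euclidean space with the inner product $\langle A,B\rangle=\operatorname{Re}\operatorname{tr}(AB^*)/d$. We write $\|\cdot\|_{op}$ for the operator norm. Multiplying a matrix on either side by a matrix of operator norm at most $1$ does not increase its Frobenius norm. Also $\|A\|_{op}\le\sqrt d\,\|A\|$.

Fix a representation $V_1,\dots,V_n$, and set
$$T=\lceil\log_2(2\sqrt d)\rceil,\qquad L=\sqrt{8\ln(2n)}.$$
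Let $P_k=V_k^*V_k$ for $1\le k\le n$, and let $P_0=0$. These are orthogonal projections, and $\|AP_k\|\le\rho(A)$ for all $A$ and $k$.

DEFINITION 4. *For a frame $V$, an index $0\le k\le n$ and an index $1\le l\le n$, let*
$$B_k(V)=I-VP_kV^*,\qquad b_k(V)=\|B_k(V)\|,\qquad M_{kl}(V)=B_k(V)\,VP_l.$$

The matrix $B_k(V)$ describes the part of $V$ that the center $k$ misses. We have
$$0\preceq B_k(V)\preceq I,\qquad B_0(V)=I,\qquad B_i(V_i)=0,\qquad\|M_{kl}(V)\|\le b_k(V).$$

DEFINITION 5. *A* sequence of centers *is a tuple $c=(k_1,\dots,k_T)\in\{1,\dots,n\}^T$. We put $k_0=0$ and define*
$$f_c(V)=\sum_{t=1}^TM_{k_{t-1}k_t}(V).$$

OBSERVATION 4.1. *For any two frames $V,V'$ and all $k,l$,*
$$|b_k(V)-b_k(V')|\le2\rho(V-V'),\qquad\|M_{kl}(V)-M_{kl}(V')\|\le3\rho(V-V').$$

PROOF. We have
$$B_k(V')-B_k(V)=(V-V')P_kV^*+\big((V-V')P_kV'^*\big)^*.$$
Each term has norm at most $\rho(V-V')$, which gives the first bound. The second follows from
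$$M_{kl}(V)-M_{kl}(V')=\big(B_k(V)-B_k(V')\big)VP_l+B_k(V')(V-V')P_l.\qquad\square$$

The next observation shows that a sequence is useful whenever its last center is. The matrices $B_k(V)$ need not commute.

OBSERVATION 4.2. *For every frame $V$ and every sequence of centers $c$,*
$$\operatorname{Herm}\big(f_c(V)V^*\big)\succeq\tfrac12\big(I-B_{k_T}(V)^2\big)\succeq0.$$

PROOF. Write $A_t=B_{k_t}(V)$. Then $f_c(V)V^*=\sum_tA_{t-1}(I-A_t)$, and
$$\operatorname{Herm}\big(A_{t-1}(I-A_t)\big)=(A_{t-1}-A_{t-1}^2)+\tfrac12(A_{t-1}-A_t)^2+\tfrac12(A_{t-1}^2-A_t^2).$$
The first two terms are positive semidefinite. The third telescopes when we sum over $t$, and $A_0=I$. □

### 4.2 The Correction Theorem

THEOREM 4.3 (CORRECTION THEOREM). *For every representation $V_1,\dots,V_n$ there are matrices $W_1,\dots,W_n\in\mathbb F^{d\times N}$ such that*

*i. $\operatorname{Herm}(W_iV_i^*)\succeq I$ for all $i$;*

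*ii. $\|W_i-RW_j\|\le92\,TL\cdot\rho(V_i-RV_j)$ for all $i,j$ and all $R\in\mathbb F^{d\times d}$ with $RR^*=I$.*

Let $\Gamma$ be a standard Gaussian vector in our Euclidean space. Thus $\langle\Gamma,A\rangle$ is normal with mean $0$ and variance $\|A\|^2$.

We will use a standard estimate twice. Let $\xi_1,\dots,\xi_m$ be centered normal variables of variance at most $1$, arbitrarily correlated, where $m\le n(n+1)$. Since $\mathbb E\,e^{\xi_a^2/4}\le\sqrt2$, Jensen's inequality gives
$$\mathbb E\max_a\xi_a^2\le4\ln(\sqrt2\,m)\le L^2.\tag{3}$$

For a frame $V$, define
$$F(V,\Gamma)=\max_{c}\Big(\langle\Gamma,f_c(V)\rangle-10L\sum_{t=1}^Tb_{k_t}(V)\Big),\qquad\Phi(V)=\mathbb E\big[F(V,\Gamma)\,\Gamma\big].$$
We call the expression inside the maximum the *score* of $c$. Let $c(V,\Gamma)$ be the lexicographically first sequence of largest score.

As a function of $\Gamma$, $F$ is a maximum of finitely many affine functions. Its gradient equals $f_{c(V,\Gamma)}(V)$ almost everywhere. Gaussian integration by parts therefore gives a second formula for $\Phi$:
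$$\Phi(V)=\mathbb E\big[f_{c(V,\Gamma)}(V)\big].\tag{4}$$
We use the definition of $\Phi$ to prove property ii, and formula (4) to prove property i.

LEMMA 4.4. *For all frames $V,V'$ we have $\|\Phi(V)-\Phi(V')\|\le23\,TL\cdot\rho(V-V')$. Moreover, $\Phi(RV)=R\,\Phi(V)$ whenever $R\in\mathbb F^{d\times d}$ and $RR^*=I$.*

PROOF. Put $r=\rho(V-V')$ and $D(\Gamma)=F(V,\Gamma)-F(V',\Gamma)$. Two maxima differ by at most the largest difference of corresponding scores. By Observation 4.1,
$$|D(\Gamma)|\le T\Big(\max_{k,l}\big|\langle\Gamma,M_{kl}(V)-M_{kl}(V')\rangle\big|+20Lr\Big).$$
The maximum is over $n(n+1)$ normal variables, each with standard deviation at most $3r$. So (3) gives $(\mathbb E\,D^2)^{1/2}\le23\,TLr$. For every $A$ with $\|A\|=1$, the Cauchy–Schwarz inequality now gives
$$\langle\Phi(V)-\Phi(V'),A\rangle=\mathbb E\big[D(\Gamma)\langle\Gamma,A\rangle\big]\le23\,TLr.$$

For the second claim, note that $B_k(RV)=RB_k(V)R^*$. Hence $b_k(RV)=b_k(V)$ and $f_c(RV)=Rf_c(V)$. It follows that $F(RV,R\Gamma)=F(V,\Gamma)$. Since $R\Gamma$ has the same distribution as $\Gamma$, we get $\Phi(RV)=R\,\Phi(V)$. □

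LEMMA 4.5. *For every vertex $i$, $\operatorname{Herm}(\Phi(V_i)V_i^*)\succeq\frac14I$.*

PROOF. All matrices in this proof are evaluated at $V=V_i$. Let $\mathcal E$ be the event that
$$|\langle\Gamma,M_{kl}\rangle|\le2L\,b_k\qquad\text{for all }k,l.$$
Since $\|M_{kl}\|\le b_k$, inequality (3) and Markov's inequality give $\Pr[\mathcal E]\ge3/4$. (If $b_k=0$, the condition for $k$ holds trivially.)

Suppose that $\mathcal E$ holds, and let $c=(k_1,\dots,k_T)$ have the largest score. Write $\beta_t=b_{k_t}$, so that $\beta_0=1$. We claim that $\beta_t\le\beta_{t-1}/2$ for every $1\le t\le T$.

Compare $c$ with $c'=(k_1,\dots,k_{t-1},i,\dots,i)$. The positions before $t$ contribute equally to both scores. In $c$, the remaining positions contribute at most
$$\sum_{s=t}^T\big(2L\beta_{s-1}-10L\beta_s\big)\le2L\beta_{t-1}-8L\beta_t.$$
In $c'$ they contribute exactly $\langle\Gamma,M_{k_{t-1}i}\rangle$, because $B_i=0$. This is at least $-2L\beta_{t-1}$. Since $c$ has the largest score, $8L\beta_t\le4L\beta_{t-1}$, which proves the claim.

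Consequently, on the event $\mathcal E$,
$$\|B_{k_T}\|_{op}\le\sqrt d\cdot2^{-T}\le\tfrac12.$$
By Observation 4.2, $\operatorname{Herm}(f_cV_i^*)\succeq\frac38I$ on $\mathcal E$, and $\operatorname{Herm}(f_cV_i^*)\succeq0$ always. Formula (4) gives $\operatorname{Herm}(\Phi(V_i)V_i^*)\succeq\frac9{32}I\succeq\frac14I$. □

Theorem 4.3 follows from the two lemmas by taking $W_i=4\Phi(V_i)$. The algorithm never computes $\Phi$. The theorem only serves to bound the value of program (2).

### 4.3 Rounding

We first return from the matrices $W_i$ to frames.

OBSERVATION 4.6. *Let $W_1,\dots,W_n$ be feasible for (2). Then $U_i=(W_iW_i^*)^{-1/2}W_i$ is a well-defined frame, and $\|U_i-R_eU_j\|\le\|W_i-R_eW_j\|$ for every edge $e=(i,j)$.*

PROOF. For a unit vector $a\in\mathbb F^d$ we have $|V_i^*a|=1$, so $|W_i^*a|\ge\operatorname{Re}(a^*W_iV_i^*a)\ge1$. Hence $H_i=(W_iW_i^*)^{1/2}\succeq I$, and $U_i$ is a frame. For every $C$ with $\|C\|_{op}\le1$,
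$$\langle W_i-U_i,\,C-U_i\rangle=\tfrac1d\operatorname{Re}\operatorname{tr}\big((H_i-I)(U_iC^*-I)\big)\le0.$$
So $U_i$ is the point nearest to $W_i$ in the convex set $\{C:\|C\|_{op}\le1\}$. In the same way, $R_eU_j$ is the point nearest to $R_eW_j$. The nearest point map of a closed convex set does not increase distances. □

For an invertible $d\times d$ matrix $Z$, let $Q(Z)$ be the result of the Gram–Schmidt process on its columns. In the complex case, put $\widetilde Q=Q$. In the real case, let $\widetilde Q(Z)$ be the matrix in $\mathrm{SO}(d)$ whose first $d-1$ columns come from the Gram–Schmidt process on the first $d-1$ columns of $Z$.

Define $Q_G=\widetilde Q$ for $G=\mathrm{SO}(d)$, and $Q_G=Q$ for $G=\mathrm O(d)$ and $G=\mathrm U(d)$. In each case $Q_G(Z)\in G$, and $Q_G(RZ)=R\,Q_G(Z)$ for all $R\in G$.

Let $\Theta$ be an $N\times d$ matrix with independent standard Gaussian entries in $\mathbb F$, normalized so that $\mathbb E|\Theta_{ab}|^2=1$.

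LEMMA 4.7. *Let $G$ be $\mathrm O(d)$, $\mathrm{SO}(d)$ or $\mathrm U(d)$. For any two frames $U,U'$,*
$$\mathbb E\,\|Q_G(U\Theta)-Q_G(U'\Theta)\|\le23\sqrt{1+\ln d}\;\|U-U'\|.$$

PROOF. *A path of frames.* Let $\Delta=(U-U')/2$ and $\delta=\|\Delta\|$. For $0\le\theta\le\pi$, consider the $d\times2N$ matrix
$$Y(\theta)=\Big[\ \tfrac12(U+U')+\Delta\cos\theta\ \ \Big|\ \ \Delta\sin\theta\ \Big].$$
A direct computation gives $YY^*=I$ and $\|\dot Y\|=\delta$, where the dot denotes $d/d\theta$. Append $N$ independent Gaussian rows to $\Theta$, and let $Z(\theta)=Y(\theta)\Theta$. Then $Z(0)$ and $Z(\pi)$ are the two matrices in the statement, and each $Z(\theta)$ is a standard Gaussian $d\times d$ matrix.

Put $\Omega=\dot YY^*$ and $D=\dot Y(I-Y^*Y)$. Then $\Omega^*=-\Omega$, and
$$\dot Z=\Omega Z+D\Theta,\qquad\|\Omega\|\le\delta,\qquad\|D\|\le\delta.\tag{5}$$
Since $DY^*=0$, the matrix $D\Theta$ is independent of $Z$ for each fixed $\theta$.

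*Smoothness.* Let $m=d-1$ in the real case and $m=d$ in the complex case. The map $\widetilde Q$ is smooth wherever the first $m$ columns are linearly independent. If $m=0$ it is constant, and (7) below is trivial. So assume for now that $m\ge1$.

Almost surely, the first $m$ columns of $Z(\theta)$ are independent for all $\theta$. Indeed, if their least singular value is at most $\eta$, then one of them is within $\sqrt m\,\eta$ of the span of the others. That span has real codimension $2$, so for fixed $\theta$ this has probability $O_d(\eta^2)$. Suppose that the columns are dependent for some $\theta$, and that $\max_\theta\|\dot Z\|_{op}\le K$. Then the least singular value is at most $Kh$ at some point of a grid of step $h$. This has probability $O_d(K^2h)$. Let $h\to0$, and then $K\to\infty$.

*The derivative.* Fix $\theta$. Since $\widetilde Q(e^{s\Omega}Z)=e^{s\Omega}\widetilde Q(Z)$, the derivative of $\widetilde Q$ in the direction $\Omega Z$ is $\Omega\widetilde Q$. It has norm at most $\delta$.

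Write the derivative in the direction $D\Theta$ as $\widetilde Q\Lambda$, where $\Lambda^*=-\Lambda$. A superscript $(m)$ will denote the first $m$ columns of a matrix. We have $Z^{(m)}=\widetilde Q^{(m)}S$, where $S$ is upper triangular with positive diagonal. Differentiating this identity shows that
$$\widetilde Q^*(D\Theta)^{(m)}S^{-1}-\Lambda^{(m)}$$
is upper triangular with real diagonal. Let $q_a$ be the columns of $\widetilde Q$, and let $s_b$ be the columns of $S^{-1}$. Since $\Lambda$ is skew-Hermitian,
$$\|\Lambda\|^2\le\frac2d\sum_{b=1}^m\sum_{a=b}^d\big|q_a^*(D\Theta)^{(m)}s_b\big|^2.$$
Given $Z$, a summand has expectation $|D^*q_a|^2|s_b|^2$. Given $S$, the matrix $\widetilde Q$ is Haar distributed, so $\mathbb E[\,|D^*q_a|^2\mid S\,]=\|D\|^2\le\delta^2$. Therefore
$$\mathbb E\big[\|\Lambda\|^2\mid S\big]\le\frac{2\delta^2}d\sum_{b=1}^m(d-b+1)\,|s_b|^2.\tag{6}$$

*The triangular factor.* By the invariance of the Gaussian distribution, the entries of $S$ are independent. Those above the diagonal are standard Gaussians, and $S_{bb}$ is the length of a standard Gaussian vector in $\mathbb F^{d-b+1}$. In both the real and the complex case,
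$$\mathbb E\,S_{bb}^{-2}=\frac1{m-b}\quad(b<m),\qquad\mathbb E\,S_{mm}^{-1}\le\sqrt\pi.$$

Let $S'$ be the leading $(b-1)\times(b-1)$ block of $S$, and let $g$ be the part of column $b$ above the diagonal. Then $|s_b|^2=(1+|S'^{-1}g|^2)/S_{bb}^2$. Set $\alpha_b=1+\sum_{a\le b}\mathbb E|s_a|^2$, so that $\mathbb E(1+|S'^{-1}g|^2)=\alpha_{b-1}$. For $b<m$ we get $\mathbb E|s_b|^2=\alpha_{b-1}/(m-b)$. By induction, $\alpha_b=m/(m-b)$. Hence
$$\mathbb E|s_b|^2=\frac m{(m-b+1)(m-b)}\quad(b<m),\qquad\mathbb E|s_m|\le\sqrt{\pi m}\le2\sqrt d.$$

Now $d-b+1\le2(m-b+1)$. Take square roots in (6), and treat the term $b=m$ separately:
$$\mathbb E\|\Lambda\|\le\delta\Big(\frac2d\sum_{b<m}\frac{2m}{m-b}\Big)^{1/2}+\frac{2\delta}{\sqrt d}\,\mathbb E|s_m|\le\big(2\sqrt{1+\ln d}+4\big)\delta.$$
So the expected speed of $\widetilde Q(Z(\theta))$ is at most $7\delta\sqrt{1+\ln d}$. Put $J=\|\widetilde Q(Z(0))-\widetilde Q(Z(\pi))\|$. Integrating over $\theta$ gives
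$$\mathbb E\,J\le11\sqrt{1+\ln d}\;\|U-U'\|.\tag{7}$$
This proves the lemma for $\mathrm{SO}(d)$ and $\mathrm U(d)$.

*The determinant.* In the real case, $Q$ is obtained from $\widetilde Q$ by multiplying the last column by the sign of $y^Tg$. Here $y=Y^Tq_d$ is a unit vector, and $g$ is the last column of $\Theta$. The vectors $y(0)$ and $y(\pi)$ depend only on the other columns of $\Theta$. Given those columns, the analysis of hyperplane rounding [11] shows that the two signs differ with probability at most
$$\tfrac12|y(0)-y(\pi)|\le\tfrac12\sqrt d\,\big(\|U-U'\|+J\big).$$
Changing the sign of one column moves an orthogonal matrix by $2/\sqrt d$. So the expected distance for $\mathrm O(d)$ is at most $2\,\mathbb E\,J+\|U-U'\|$, and (7) completes the proof. □

For other groups we use the map $\Pi$ of Definition 3. The following lemma is proved in Appendix A.

LEMMA 4.8. *Let $G$ be a closed subgroup of $\mathrm O(d)$. For almost every $Z$, we have $\Pi(RZ)=R\,\Pi(Z)$ for all $R\in G$. For any two real frames $U,U'$,*
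$$\mathbb E\,\|\Pi(U\Theta)-\Pi(U'\Theta)\|\le5d^2\,\|U-U'\|.$$

ALGORITHM 1 (SOLVING MIN UNCUT($G$)).

*Input: an instance of* MIN UNCUT($G$).

*Output: matrices $X_1,\dots,X_n\in G$.*

1. Solve (1) to obtain frames $V_i$.
2. Solve (2) to obtain matrices $W_i$.
3. Let $U_i=(W_iW_i^*)^{-1/2}W_i$.
4. Sample one Gaussian matrix $\Theta$.
5. For a classical group, return $X_i=Q_G(U_i\Theta)$. Otherwise, return $X_i=\Pi(U_i\Theta)$.

ANALYSIS. The matrices of Theorem 4.3 are feasible for (2). Together with Observation 4.6, this gives
$$\sum_{e=(i,j)}w_e\|U_i-R_eU_j\|\le92\,TL\cdot SDP=O(\sqrt{\log n}\,\log d)\cdot SDP.$$
For a classical group, $R_eX_j=Q_G(R_eU_j\Theta)$. Apply Lemma 4.7 to the frames $U_i$ and $R_eU_j$, and sum over the edges. The expected cost is
$$O(\sqrt{\log n}\,\log^{3/2}d)\cdot SDP.$$
For other groups, Lemma 4.8 gives $O(d^2\log d\,\sqrt{\log n})\cdot SDP$ in the same way. Finally, $SDP$ is at most the optimum. □

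Theorems 2.1 and 3.1 are now proved.

## 5. INTEGRALITY GAP FOR MIN UNCUT($G$)

When $d\le\log_2n$, the analysis above bounds the integrality gap of (1) for the classical groups by $O(\sqrt{\log n}\,(\log\log n)^{3/2})$. In this section we show that the power of $\log n$ cannot be lowered.

THEOREM 5.1. *For every $\varepsilon>0$ and each of the families $\mathrm O(d)$, $\mathrm{SO}(d)$, $\mathrm U(d)$, there are instances with arbitrarily large $n$ and with $d\le\log_2n$ on which the integrality gap of (1) is at least $(\log_2n)^{1/2-\varepsilon}$.*

The instance is the quotient of a hypercube by a locally decodable code. Local decoding gives a cheap SDP solution, and an entropy inequality on the hypercube rules out cheap integral solutions.

DEFINITION 6. *A linear map $C:\mathbb F_2^k\to\mathbb F_2^m$ is a* $p$-smooth code *if for every $a\in\{1,\dots,k\}$ there is a distribution $\mathcal D_a$ on subsets of $\{1,\dots,m\}$ such that*

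1. *$\sum_{j\in J}C(z)_j=z_a$ for all $z$ and all $J$ in the support of $\mathcal D_a$;*
2. *$\Pr_{J\sim\mathcal D_a}[j\in J]\le p$ for all $j$.*

LEMMA 5.2. *A $p$-smooth code gives an instance with $n=2^{m-k}$ and $d=2k$ such that $SDP\le2p$, while every assignment of unitary matrices costs at least $\sqrt k/(3m)$. All constraint matrices lie in $\mathrm{SO}(d)$.*

PROOF. For $z\in\mathbb F_2^k$, let $R_z$ be the diagonal matrix that contains each sign $(-1)^{z_a}$ twice. The map $C$ is injective by condition 1. Choose one representative from each coset of its image. These are the vertices.

For each representative $x$ and each $j\le m$, write $x+e_j=y+C(z)$, where $y$ is a representative. Add the edge $(x,y)$ with matrix $R_z$ and weight $1/(nm)$. An assignment $X$ extends to all of $\mathbb F_2^m$ by the rule $X_{y+C(z)}=R_zX_y$. Its cost is then
$$\operatorname{cost}(X)=\mathbb E_{x,j}\|X_x-X_{x+e_j}\|,$$
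where $x\in\mathbb F_2^m$ and $j$ are uniform.

*The SDP solution.* Give each of the $d$ rows its own block of columns. In each of the two rows belonging to $a$, let $V_x$ have the entries
$$\sqrt{\mathcal D_a(J)}\,(-1)^{\sum_{j\in J}x_j},$$
one for each $J$. Then $V_x$ is a frame, and $V_{x+C(z)}=R_zV_x$ by condition 1. The matrix $V_xV_y^*$ is diagonal, with entries $\mathbb E_{J\sim\mathcal D_a}(-1)^{\sum_{j\in J}(x_j+y_j)}$. By condition 2, flipping one bit of $x$ changes each entry by at most $2p$. So $\rho(V_x-V_{x+e_j})\le2p$, and $SDP\le2p$.

*Integral solutions.* For a positive function $h$ on $\mathbb F_2^m$, let $\bar h=\mathbb E_xh(x)$ and $\operatorname{Ent}(h)=\mathbb E_x[h\ln h]-\bar h\ln\bar h$. The sub-additivity of entropy [7, Chapter 4] states that $\operatorname{Ent}(h)$ is at most the sum, over $j$, of the average entropy of $h$ on the pairs $\{x,x+e_j\}$. On a pair with values $u$ and $v$, the entropy is at most $\frac{\ln2}2|u-v|$, by convexity. Hence
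$$\operatorname{Ent}(h)\le\frac m2\,\mathbb E_{x,j}|h(x)-h(x+e_j)|.\tag{8}$$

Let $t=\sqrt{k/2}$, and let $\Gamma$ be a standard Gaussian vector in the space of $d\times d$ matrices, with the inner product of Section 4.1. We apply (8) to
$$h(x)=\exp\big(t\langle\Gamma,X_x\rangle-t^2/2\big).$$
Since $\|X_x\|=1$, this is the density of the Gaussian with mean $tX_x$ with respect to the standard one. Therefore
$$\mathbb E_\Gamma h(x)=1,\qquad\mathbb E_\Gamma[h(x)\ln h(x)]=t^2/2,\qquad\mathbb E_\Gamma[h(x)h(y)]=e^{t^2\langle X_x,X_y\rangle},$$
and $\mathbb E_\Gamma|h(x)-h(y)|\le t\|X_x-X_y\|$.

Write $\bar h=\mathbb E_x\mathbb E_z\,h(x+C(z))$, and note that $\langle R_zX_x,R_{z'}X_x\rangle=\frac1k\sum_a(-1)^{z_a+z'_a}$. By convexity,
$$\mathbb E_\Gamma\bar h^2\le\mathbb E_{z,z'}\exp\Big(\frac{t^2}k\sum_a(-1)^{z_a+z'_a}\Big)=\cosh(1/2)^k\le e^{k/8}.$$
As $\mathbb E_\Gamma\bar h=1$, Jensen's inequality gives $\mathbb E_\Gamma[\bar h\ln\bar h]\le\ln\mathbb E_\Gamma\bar h^2\le k/8$. So $\mathbb E_\Gamma\operatorname{Ent}(h)\ge k/4-k/8$. Averaging (8) over $\Gamma$, we get
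$$\frac k8\le\frac m2\sqrt{\frac k2}\;\operatorname{cost}(X).$$
Thus $\operatorname{cost}(X)\ge\sqrt k/(3m)$. □

PROOF OF THEOREM 5.1. We may assume that $\varepsilon<1/2$. We use Reed–Muller codes with their usual local decoder. Fix an integer $r>1/\varepsilon$. Let $q=2^s$ be large, and choose $H\subset\mathbb F_q$ of size $\lfloor q/r\rfloor$.

A message is a function $H^r\to\mathbb F_q$. It extends uniquely to a polynomial $P$ of degree less than $|H|$ in each variable, and the total degree of $P$ is at most $q-2$. The codeword is the table of $P$ on $\mathbb F_q^r$. We write field elements as $s$ bits in a fixed basis over $\mathbb F_2$. Then
$$m=sq^r,\qquad k=s|H|^r,\qquad m/(2r)^r\le k\le m/4.$$

A univariate polynomial of degree at most $q-2$ sums to zero over $\mathbb F_q$. Hence
$$P(y)=\sum_{\tau\ne0}P(y+\tau v)\qquad\text{for every }v\ne0,$$
and this identity holds for each of the $s$ bits separately. If $v$ is a uniformly random nonzero vector, any given bit of the codeword is used with probability at most $(q-1)/(q^r-1)\le sq/m$. So the code is $(sq/m)$-smooth.

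By Lemma 5.2, the integrality gap is at least
$$\frac{\sqrt k}{6sq}=\Omega_r\Big(\frac{m^{1/2-1/r}}{\log m}\Big).$$
Finally, $d=2k\le m-k=\log_2n\le m$. For large $q$, the gap therefore exceeds $(\log_2n)^{1/2-\varepsilon}$. □

## 6. REFERENCES

[1] I. Abraham and O. Neiman. Using petal-decompositions to build a low stretch spanning tree. In *STOC*, 2012.

[2] A. Agarwal, M. Charikar, K. Makarychev, and Y. Makarychev. $O(\sqrt{\log n})$ approximation algorithms for Min UnCut, Min 2CNF Deletion, and directed cut problems. In *STOC*, 2005.

[3] R. Andersen and U. Feige. Interchanging distance and capacity in probabilistic mappings. arXiv:0907.3631, 2009.

[4] S. Arora, S. Rao, and U. Vazirani. Expander flows, geometric embeddings and graph partitioning. In *STOC*, 2004.

[5] A. S. Bandeira, C. Kennedy, and A. Singer. Approximating the little Grothendieck problem over the orthogonal and unitary groups. *Mathematical Programming*, 160, 2016.

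[6] A. S. Bandeira, A. Singer, and D. A. Spielman. A Cheeger inequality for the graph connection Laplacian. *SIAM J. Matrix Anal. Appl.*, 34, 2013.

[7] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[8] A. Chang, A. Naor, and K. Ren. Optimal rounding for Sparsest Cut. In *STOC*, 2025.

[9] S. Chawla, A. Gupta, and H. Räcke. Embeddings of negative-type metrics and an improved approximation to generalized sparsest cut. In *SODA*, 2005.

[10] E. Chlamtáč, K. Makarychev, and Y. Makarychev. How to play unique games using embeddings. In *FOCS*, 2006.

[11] M. X. Goemans and D. P. Williamson. Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. *J. ACM*, 42, 1995.

[12] R. Hartley, K. Aftab, and J. Trumpf. L1 rotation averaging using the Weiszfeld algorithm. In *CVPR*, 2011.

[13] W. B. Johnson and J. Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. *Contemporary Mathematics*, 26, 1984.

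[14] S. Khot and A. Naor. Nonembeddability theorems via Fourier analysis. *Mathematische Annalen*, 334, 2006.

[15] G. Lerman and Y. Shi. Robust group synchronization via cycle-edge message passing. arXiv:1912.11347, 2019.

[16] T. Maunu and G. Lerman. Depth descent synchronization in SO($D$). arXiv:2002.05299, 2020.

[17] M. Mendel. A simple proof of the Johnson–Lindenstrauss extension theorem. *American Mathematical Monthly*, 126, 2019.

[18] OpenAI. Constant-factor hardness of Min-UnCut. Preprint, github.com/openai/math, 2026.

[19] OpenAI. Near-square-root logarithmic integrality gaps for uniform sparsest cut. Preprint, github.com/openai/math, 2026.

[20] H. Räcke. Optimal hierarchical decompositions for congestion minimization in networks. In *STOC*, 2008.

[21] M. Sellke. Chasing convex bodies optimally. In *SODA*, 2020.

[22] A. Singer. Angular synchronization by eigenvectors and semidefinite programming. arXiv:0905.3174, 2009.

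[23] L. Wang and A. Singer. Exact and stable recovery of rotations for robust synchronization. arXiv:1211.2441, 2012.

# APPENDIX

## A. PROOF OF LEMMA 4.8

LEMMA 4.8. *Let $G$ be a closed subgroup of $\mathrm O(d)$. For almost every $Z$, we have $\Pi(RZ)=R\,\Pi(Z)$ for all $R\in G$. For any two real frames $U,U'$,*
$$\mathbb E\,\|\Pi(U\Theta)-\Pi(U'\Theta)\|\le5d^2\,\|U-U'\|.$$

PROOF. In this proof $|A|=\sqrt d\,\|A\|$ is the ordinary Frobenius norm, and gradients refer to it.

The function $\varphi(Z)=\max_{X\in G}\operatorname{tr}(X^TZ)$ is convex and $\sqrt d$-Lipschitz. At almost every $Z$ it is differentiable. At such a point the maximizer is unique and equals $\nabla\varphi(Z)$. Uniqueness gives $\Pi(RZ)=R\,\Pi(Z)$ for all $R\in G$.

Let $\varphi_\eta$ be the convolution of $\varphi$ with a Gaussian of variance $\eta$. It is smooth and convex, and $|\nabla\varphi_\eta|\le\sqrt d$. As $\eta\to0$, we have $\nabla\varphi_\eta\to\Pi$ almost everywhere. The Hessian of $\varphi_\eta$ is positive semidefinite, so its operator norm is at most its trace, which we denote by $\lambda(Z)$.

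Take the path $Z(\theta)$ from the proof of Lemma 4.7, and fix $\theta$. By (5),
$$\mathbb E\big[\,|\dot Z|\ \big|\ Z\,\big]\le\psi(Z),\qquad\text{where }\psi(Z)=|\Omega Z|+d\delta.$$
The function $\psi$ is $\sqrt d\,\delta$-Lipschitz, and $\mathbb E\,\psi(Z)^2\le4d^2\delta^2$. Also $\mathbb E|Z|^2=d^2$. Gaussian integration by parts and the Cauchy–Schwarz inequality give
$$
\begin{aligned}
\mathbb E\Big|\frac{d}{d\theta}\nabla\varphi_\eta(Z)\Big|&\le\mathbb E\big[\lambda(Z)\psi(Z)\big]
=\mathbb E\operatorname{tr}\big(\nabla\varphi_\eta(Z)^T(\psi(Z)Z-\nabla\psi(Z))\big)\\
&\le\sqrt d\,\big(2d^2\delta+\sqrt d\,\delta\big)\le3d^{5/2}\delta.
\end{aligned}
$$
Integrate over $0\le\theta\le\pi$, divide by $\sqrt d$, and let $\eta\to0$. By bounded convergence,
$$\mathbb E\,\|\Pi(U\Theta)-\Pi(U'\Theta)\|\le3\pi d^2\delta\le5d^2\,\|U-U'\|.\qquad\square$$
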